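# Stable Guidance of One-step Maps Requires Training on the Tilted Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-step generators such as Scalable Beckmann Maps (SBM) apply classifier-free guidance (CFG) during training: they turn the direction of a stop-gradient target, but keep sampling the unguided interpolant. We show that this breaks the stability of training, classify the local rules that restore it, and identify what the repaired objective generates. Without guidance, the last-layer update is stable for all features and all data. With guidance, for every network with nonconstant features and every strength $\omega>1$, there is a data set of at most three points on which the update diverges exponentially, even with exact guidance predictions. A local rule is stable for all features and data exactly when its training density, relative to the null density, is a nondecreasing-in-time convex function of the likelihood ratio, and its strength is the elasticity of that function. At constant strength, each example must therefore be weighted by its class posterior raised to the power $\omega-1$. This trains the map on the tilted density, which CFG is known not to sample. With this weight, for every strength and all compactly supported data padded with one zero coordinate, the guided Beckmann map exists globally and is learned by stochastic gradient descent on a wide last layer. It carries the noise, together with an explicit nonnegative source, exactly onto the tilted data law. The classification and the learning bound also hold for time-conditioned maps.

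## 1 Introduction

Consistency models (Song et al., 2023; Lu and Song, 2025), MeanFlow (Geng et al., 2025) and Beckmann Transport Models (BTM; Lee et al., 2026) learn a one-step generator by regressing its prediction onto a stopped copy of itself, displaced along a path from noise to data. Strong conditional generation also needs CFG (Ho and Salimans, 2022). To keep sampling at one evaluation, MeanFlow and SBM (Unneberg et al., 2026) build guidance into training. The displacement follows the guided direction, while the inputs still come from the conditional interpolant.

The theory of this construction is incomplete. Unneberg et al. (2026) characterize its stationary points in function space and construct guided maps near a smooth data manifold under weak guidance. They leave open whether training converges, which global map and output law it selects, and whether the objective can control that choice.

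We approach these questions through the flux constraint of BTM. The unguided current has the noise as its only source and the data as its only sink, and this is also what makes its stopped update stable. Guidance adds a current with sinks in the interior. These sinks can trap trajectories, and they can amplify errors in any finite parameterization.

Reweighting the training examples changes the current, and one weight removes every interior sink. It replaces the conditional density $\rho^c_s$ by the tilt $(\rho^c_s)^\omega(\rho^\emptyset_s)^{1-\omega}$. The guided flow fails to preserve this tilt, but the defect is nonnegative. That sign yields stability, global arrival at the data, and a description of the output law.

Our contributions are:

1. **Divergence at every strength.** Training-time guidance makes the last-layer update of any nondegenerate network diverge on suitable data (Theorem 1). The exact-denoiser field that motivates SBM can also miss the data almost entirely (Proposition 2).
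2. **A classification of stable guidance.** We determine all stable rules whose positive weight depends on the time, the input, the likelihood ratio, and the conditional and null predictions (Theorem 3). At constant strength the solution is unique up to a factor depending on time.
3. **A global guided map, its law, and convergence.** The repaired objective defines a global map at every strength, with no manifold or density assumption on the data (Theorem 4). Stochastic training of a wide last layer converges to it (Theorem 5).

### 1.1 Related work

**Stop-gradient training.** Shen et al. (2026) and Nath et al. (2026) prove convergence of flow-map training in function space. The theorem of Nath et al. allows an arbitrary positive sampling density, so the effect studied here does not appear in that setting. Their divergence example concerns finite steps with an unbounded operator, whereas ours persists at every step size. Nath et al. and Wang et al. (2026) use an energy identity along characteristics, which the latter turn into finite-sample bounds for unguided MeanFlow. Identity (6) below is its version with a source.

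**Off-policy learning.** Temporal-difference learning with linear features is stable on-policy (Tsitsiklis and Van Roy, 1997) and can diverge off-policy (Baird, 1995). Kolter (2011) and Sutton et al. (2016) restore stability by reweighting states, with weights obtained from an optimization problem or accumulated along trajectories. We take this viewpoint from them. For guidance the weight turns out to have a closed form, and to be the only local one.

**The law of CFG.** CFG does not sample the tilted distribution (Bradley and Nakkiran, 2024; Chidambaram et al., 2024). Skreta et al. (2025) compute the discrepancy and correct it by resampling at inference. Our source (10) is their Feynman–Kac potential times the tilted density, and the time-dependent analogue of the domination in Theorem 4 follows from their formula. Strengths that depend on the class posterior appear in Koulischer et al. (2025). These works do not study the stability of training.

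## 2 Beckmann maps and the stopped update

Let $d\ge2$, and let $\mu_0=\mathcal N(0,I_d)$ have density $\rho_0$. A *data pair* consists of compactly supported probability measures $\mu^c,\mu^\emptyset$ with $\pi\mu^c\le\mu^\emptyset$ for some class prior $\pi\in(0,1)$.

For $i\in\{c,\emptyset\}$, draw $x_0\sim\mu_0$ and $x_1\sim\mu^i$ independently, and put $I_s=(1-s)x_0+sx_1$. Write $\rho^i_s$ for the density of $I_s$ and $m^i_s(x)=\mathbb E_i[x_1\mid I_s=x]$ for the denoiser. Then

$$
b^i_s=\frac{m^i_s-x}{1-s},\qquad \partial_s\rho^i_s+\nabla\cdot(\rho^i_sb^i_s)=0. \tag{1}
$$

Set $L_s=\rho^c_s/\rho^\emptyset_s$ and $D_s=m^c_s-m^\emptyset_s$. The class posterior at $I_s=x$ is $\pi L_s(x)\le1$. The unguided Beckmann map $T_i$ sends a point to the end of its trajectory under the current $\int_0^1\rho^i_sb^i_s\,ds$.

Guidance replaces $\dot I_s=x_1-x_0$ by $V_s=\dot I_s+g_s(I_s)/(1-s)$. We hold the contrast $g_s$ fixed, as SBM does between refreshes of its frozen copy, and consider

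$$
g_s=(\omega-1)D_s\qquad\text{or}\qquad g_s=(1-\omega^{-1})(T_c-T_\emptyset). \tag{2}
$$

The first is exact CFG, which the full SBM recipe approximates. The second is the endpoint correction of SBM, evaluated at the unguided maps.

Fix a boundary level $\gamma\in(0,1)$ and a weight $w_s(x)>0$. With $\operatorname{sg}$ denoting the stop-gradient, the objective is

$$
\int_0^\gamma\mathbb E_c\Big[w_s(I_s)\big|T(I_s)-\operatorname{sg}\big(T(I_s)+V_s\cdot\nabla T(I_s)\big)\big|^2\Big]ds+\lambda\,\mathbb E_c\Big[w_\gamma(I_\gamma)\big|T(I_\gamma)-x_1\big|^2\Big]. \tag{3}
$$

Standard guided training has $w\equiv1$. The training density, mean direction and current are

$$
F_s=w_s\rho^c_s,\qquad b_s=b^c_s+\frac{g_s}{1-s},\qquad J=\int_0^\gamma F_sb_s\,ds.
$$

Let $\sigma:\mathbb R^d\to\mathbb R^N$ be the Lipschitz last hidden layer of a network, and let $T_W=W^\top\sigma$. Up to a factor of two, the mean stopped update of $W$ is $\dot W=MW+M_0$, where $M_0$ is constant and

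$$
M=\int\sigma\,(J\cdot\nabla\sigma)^\top dx-\lambda\int\sigma\sigma^\top F_\gamma\,dx. \tag{4}
$$

A frozen guided boundary target would change only $M_0$.

We say that the update *diverges* if $M$ has an eigenvalue $\zeta$ with positive real part. Every solution starting outside a proper affine subspace then grows exponentially. So does the mean of stochastic gradient descent (SGD), because $|1+\eta\zeta|>1$ for every step size $\eta>0$.

For smooth $g$ and $w$, define the **interior source**

$$
S_s=\partial_sF_s+\nabla\cdot(F_sb_s),\qquad\text{so that}\qquad\nabla\cdot J=F_0+\int_0^\gamma S_s\,ds-F_\gamma. \tag{5}
$$

For $a\in\mathbb R^N$ and $e=a\cdot\sigma$, integration by parts gives

$$
a^\top Ma=Q(e):=-\frac12\int e^2\Big(F_0+(2\lambda-1)F_\gamma+\int_0^\gamma S_s\,ds\Big)dx. \tag{6}
$$

Unguided training has $S=0$. It therefore never diverges when $\lambda\ge\frac12$.

A *time-conditioned* map $T(s,x)$ uses $\partial_s+V_s\cdot\nabla$ in (3). Its quadratic form is

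$$
Q(e)=-\frac12\int e(0,\cdot)^2F_0-\Big(\lambda-\frac12\Big)\int e(\gamma,\cdot)^2F_\gamma-\frac12\int_0^\gamma\!\!\int e^2S_s. \tag{7}
$$

## 3 Stable guidance for one-step maps

### 3.1 Guidance can make training diverge

Write $\psi=|\sigma|^2$.

**Theorem 1 (Divergence of guided training).** *Let $w\equiv1$ and $\lambda>0$, and let $\sigma$ be Lipschitz.*

*(a) Let $\mu^\emptyset=\sum_c\pi_c\mu^c$ be a finite mixture, with one last layer per class. Apply exact CFG on a band $\mathcal B\subset[0,\gamma]$, and put*
$$
\Gamma_c=\int_{\mathcal B}\mathbb E_c\big[D_s(I_s)\cdot\nabla\psi(I_s)\big]\frac{ds}{1-s}.
$$
*The update of class $c$ diverges whenever*
$$
(\omega-1)\Gamma_c>\mathbb E\,\psi(x_0)+(2\lambda-1)\,\mathbb E_c\psi(I_\gamma). \tag{8}
$$
*Moreover $\sum_c\pi_c\Gamma_c=0$. Thus, unless all $\Gamma_c$ vanish, some class diverges at a finite strength.*

*(b) Suppose that $\sigma$ is $C^1$ and nonconstant on some ball, and fix any $\omega>1$. There are a law $\mu^c$ on at most two points, a point $z'$, and $\gamma_0<1$ with the following property. For each $\gamma\in(\gamma_0,1)$ and all sufficiently small $\pi$, the update for $\mu^\emptyset=\pi\mu^c+(1-\pi)\delta_{z'}$ diverges under either contrast in (2).*

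The proof is in Appendix A.1. Part (b) includes normalized features, for which $\psi$ is constant and part (a) gives no information.

When $\psi$ is nonconstant on the ball, the class in (b) is a single point $z$. A smooth network with an output bias represents the exact answer $T\equiv z$ by setting its other output weights to zero. The residuals and the derivatives of the output in the hidden weights then vanish. The Jacobian of the full update is consequently given by $M$ on the last layer and is zero elsewhere. The exact solution is thus linearly unstable when all layers are trained. This holds for a live endpoint contrast too, since its variation multiplies $\nabla T=0$.

**Example: a moderate strength.** Take $\psi(x)=|x|^2$, which up to scale is the wide limit of a ReLU layer without biases. Let the class be one point with $|z|^2=d$, put the remaining data at the origin, and let $\pi\to0$. With the SBM band $[0.35,0.6]$, $\gamma=0.8$ and $\lambda=1$, condition (8) becomes $0.471(\omega-1)>1.68$. It holds at the SBM strength $\omega=5$.

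Interior sinks also affect the target itself. The ideal guided field of Unneberg et al. (2026) is $\omega\bar z_c-(\omega-1)\bar z_\emptyset-x$, where

$$
\bar z_i(x)=\frac{\int z\,\mathsf k(x,z)\,\mu^i(dz)}{\int\mathsf k(x,z)\,\mu^i(dz)},\qquad\mathsf k(x,z)=\int_0^1t^{-d-1}\rho_0\Big(z+\frac{x-z}{t}\Big)dt.
$$

**Proposition 2 (Traps of autonomous CFG).** *Let $\omega>1$, $\mu^c=\delta_z$ and $\mu^\emptyset=\pi\delta_z+(1-\pi)\delta_{z'}$, with $z'\ne z$. Under the ideal guided field, the $\mu_0$-probability of converging to $z$ tends to zero as $\pi\to0$.*

### 3.2 Which guidance rules are stable

We now let both the weight and the strength vary. Data pairs live in $\mathbb R^p$ and are padded with zeros to $\mathbb R^d$, $d>p$. Write $x=(y,\xi)$. The likelihood ratio and the denoisers depend only on $y$.

> **Local guidance rule.** A local rule consists of a $C^1$ strength $\omega(s,L)$ and a $C^1$ weight $w(s,y,L,m^c,m^\emptyset)>0$. Both are evaluated at $L=L_s(y)$ and $m^i=m^i_s(y)$, and the contrast is $(\omega-1)D_s$. The rule is *stable* if the update diverges for no data pair, no $d>p$, and no finite family of compactly supported $C^1$ features.

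Put $r_s=s/(1-s)^3$.

**Theorem 3 (Classification of stable guidance).** *Fix $p\ge1$, $\gamma\in(0,1)$ and $\lambda\ge\frac12$. For a local rule, the following are equivalent:*

1. *The rule is stable for Beckmann maps.*
2. *The rule is stable for time-conditioned maps on $\mathbb R^p$.*
3. *The interior source is nonnegative for every data pair.*
4. *There is a function $f(s,L)>0$, convex in $L$ and nondecreasing in $s$, such that*
$$
w=\frac{f(s,L)}{L},\qquad\omega=\frac{L\,\partial_Lf}{f}.
$$

*In this case $F_s=\rho^\emptyset_sf(s,L_s)$ and*
$$
S_s=\rho^\emptyset_s\big(\partial_sf+r_sL_s^2\,\partial_L^2f\,|D_s|^2\big). \tag{9}
$$

The proof is in Appendix A.2. The theorem has three immediate consequences.

- **The weight for CFG is unique.** A constant strength $\omega\ge1$ is stable exactly when $w=a(s)L^{\omega-1}$ with $a$ nondecreasing.
- **The predictions do not suffice.** If $w$ does not depend on $L$, then $\omega\equiv1$. No pointwise function of the time, the input and the two denoisers stabilizes any guidance.
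- **Schedules do not help.** A stable strength depending on time alone is constant, since $a(s)L^{\omega(s)}$ must be nondecreasing in $s$ for every $L>0$.

**Remark.** Positivity of the weight matters. The signed current $\omega J_c-(\omega-1)J_\emptyset$, built from the unguided currents, corresponds to an affine $f$. With the class boundary loss at weight $\omega$, it has
$$
Q(e)=-\tfrac12\int e^2\big(\rho_0+\omega\rho^c_\gamma+(\omega-1)\rho^\emptyset_\gamma\big)\le0.
$$
This rule uses null examples as negative samples, in the spirit of Deng et al. (2026). Its direction is not CFG at a constant strength.

### 3.3 The global guided map and its output law

From now on, use exact CFG at a constant strength $\omega\ge1$, with $w_s=L_s^{\omega-1}$ and $\lambda=1$. Then

$$
F_s=(\rho^c_s)^\omega(\rho^\emptyset_s)^{1-\omega},\qquad S_s=\omega(\omega-1)\,r_s\,F_s\,|D_s|^2\ge0. \tag{10}
$$

For $\gamma\le1$, write $J_\gamma=\int_0^\gamma F_sb_s\,ds$ and $\Sigma_\gamma=\rho_0+\int_0^\gamma S_s\,ds$. Define the unnormalized tilted data law and its mass by

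$$
\mu^\omega=\Big(\frac{d\mu^c}{d\mu^\emptyset}\Big)^{\omega-1}\mu^c,\qquad Z=\mu^\omega(\mathbb R^d).
$$

**Theorem 4 (Global guided map).** *Let the data pair be supported in $\{x_d=0\}$, and let $\omega\ge1$. For almost every $x$, the trajectory of $J_1$ from $x$ has finite length and ends at a point $T^\omega(x)\in\operatorname{supp}\mu^c$. The endpoint map satisfies*
$$
T^\omega_\#(\Sigma_1\,dx)=\mu^\omega. \tag{11}
$$
*In particular, the generated law is*
$$
q^\omega:=T^\omega_\#\mu_0=\mu^\omega-T^\omega_\#\Big(\int_0^1S_s\,ds\Big)\le\mu^\omega. \tag{12}
$$

The proof is in Appendix A.3. Any compactly supported data pair meets the hypothesis after one zero coordinate is appended.

Equation (11) says that the weighted CFG current solves Beckmann's flux constraint for the tilted law. Its source is the noise plus a density of mass $Z-1$, located where the two denoisers disagree. The generator draws only from the first part. Its density with respect to the normalized tilt is therefore at most $Z$.

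**Example: two modes.** Unneberg et al. (2026) consider class weights $0.8/0.2$ and null weights $0.5/0.5$ on $\pm e_1\in\mathbb R^2$. Their guided equation has a continuum of solutions, one of which ignores the guidance. The weighted current has a single endpoint map, and (12) gives $q^\omega(-e_1)\le0.2\cdot0.4^{\,\omega-1}$.

### 3.4 Learning the map

> **Algorithm 1: Tilted guided training.** Start from $W=0$. At each of $n$ steps:
>
> 1. Draw $x_0\sim\mu_0$, $x_1\sim\mu^c$ and $s\sim U(0,\gamma)$.
> 2. Set $V=x_1-x_0+(\omega-1)D_s(I_s)/(1-s)$.
> 3. Set $G=\gamma L_s(I_s)^{\omega-1}\sigma(I_s)\big(V\cdot\nabla T_W(I_s)\big)^\top+L_\gamma(I_\gamma)^{\omega-1}\sigma(I_\gamma)\big(x_1-T_W(I_\gamma)\big)^\top$.
> 4. Replace $W$ by the projection of $W+\eta G$ onto the Frobenius ball of radius $B$.
>
> Return $\bar T_n$, the average of the $n$ maps at which $G$ was evaluated.

The only change to the loss is a scalar weight, which is proportional to the class posterior raised to the power $\omega-1$.

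Let $\|\cdot\|$ be the $L^2(\mu_0)$ norm and let $A^2=\sup_{|W|\le B}\mathbb E|G|^2<\infty$. Define the residual of a map $H$ by

$$
\mathcal R(H)=\frac{J_\gamma\cdot\nabla H-F_\gamma\,(H-m^c_\gamma)}{\rho_0}.
$$

**Theorem 5 (Convergence of guided training).** *Under the hypotheses of Theorem 4, there are maps $T^\omega_\gamma$, $\gamma<1$, with the following properties.*

*(a) For all Lipschitz features, Algorithm 1 with $\eta=B/(A\sqrt n)$ satisfies*
$$
\mathbb E\|\bar T_n-T^\omega_\gamma\|^2\le\frac{8AB}{\sqrt n}+16\min_{|W|\le B}\|\mathcal R(T_W)\|^2. \tag{13}
$$

*(b) If the features are the first $N$ members of a sequence whose span is dense in $H^1(\mu_0)$, the minimum in (13) tends to zero as $N,B\to\infty$.*

*(c) $\|T^\omega_\gamma-T^\omega\|\to0$ as $\gamma\to1$.*

The proof is in Appendix A.4. Choosing $\gamma$, then $N$ and $B$, then $n$ makes $\mathbb E\|\bar T_n-T^\omega\|^2$ arbitrarily small. The same follows for the expected squared 2-Wasserstein distance between the generated law and $q^\omega$.

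For time-conditioned maps the weight leaves the target unchanged. Let $\Phi_{s,\gamma}$ be the flow of the CFG velocity from time $s$ to time $\gamma$, and put $T^*(s,x)=m^c_\gamma(\Phi_{s,\gamma}(x))$. This is the usual guided sampler followed by a final denoising step.

**Corollary 6 (Time-conditioned maps).** *For any data pair and $\omega\ge1$, run Algorithm 1 with time-conditioned Lipschitz features and the weight $w_s=e^sL_s^{\omega-1}$. With $F_s=w_s\rho^c_s$, put*
$$
\varrho(H)^2=\int_0^\gamma\!\!\int|(\partial_s+b_s\cdot\nabla)H|^2F_s+\int|H(\gamma,\cdot)-m^c_\gamma|^2F_\gamma.
$$
*Then $\varrho(T^*)=0$, and with the step size of Theorem 5,*
$$
\mathbb E\|\bar T_n(0,\cdot)-T^*(0,\cdot)\|^2\le\frac{8AB}{\sqrt n}+16\min_{|W|\le B}\varrho(T_W)^2.
$$

## 4 Limitations and conclusion

**Limitations.** The divergence results concern the mean update of (3), and Theorem 1(b) uses rare classes. They do not cover the residual normalization or the optimizer of the full SBM recipe, so they do not contradict its reported runs. The classification excludes signed and nonlocal weights. The convergence results train the last layer and assume exact denoisers and an exact likelihood ratio. The weight can be as large as $\pi^{1-\omega}$, which enters the constant $A$. We give no rate in the width and report no experiments.

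**Future work.** The likelihood ratio can be estimated by a classification head, and it remains to determine how accurate this head must be. Theorem 3 also permits convex functions that grow more slowly than a power, which may reduce the variance of the weights.

**Conclusion.** The stability of guided stop-gradient training is governed by the sign of an interior source. Standard guidance gives that source both signs. Among local rules of constant strength, only training on the tilted density makes it nonnegative for all data. The resulting objective has a global map, an output law dominated by the tilt, and a convergent training algorithm.

## Appendix A. Proofs and theoretical analysis

### A.1 Divergence and traps

**Proof of Theorem 1(a).** By (4), $2\operatorname{tr}M=\int J\cdot\nabla\psi-2\lambda\,\mathbb E_c\psi(I_\gamma)$. The unguided part of $J$ contributes $\mathbb E_c\psi(I_\gamma)-\mathbb E\psi(x_0)$, and the correction contributes $(\omega-1)\Gamma_c$. Condition (8) thus makes the trace positive, so some eigenvalue has positive real part.

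Finally, $\sum_c\pi_c\rho^c_sm^c_s=\rho^\emptyset_sm^\emptyset_s$ and $\sum_c\pi_c\rho^c_s=\rho^\emptyset_s$. Hence $\sum_c\pi_c\Gamma_c=0$. ∎

**Proof of Theorem 1(b).** We use two facts about the Beckmann map of a finitely supported law in dimension $d\ge2$.

First, it pushes $\mu_0$ onto that law (Lee et al., 2026, Proposition 1).

Second, it equals $z$ near each atom $z$. Indeed, its current is a positive multiple of $\bar z-x$ (Unneberg et al., 2026, Appendix A.1). The kernel $\mathsf k(x,z)$ is locally bounded off $x=z$. Restricting its integral to $t\in[|x-z|,2|x-z|]$ gives $\mathsf k(x,z)\ge c|x-z|^{-d}$ near $z$. Thus $\bar z(x)=z+O(|x-z|^d)$, and a small ball is attracted to $z$.

*Reduction to a fixed matrix.* Let $\mu^c$ be finitely supported in the ball where $\sigma$ is $C^1$, and let $z'$ lie outside its support. According to the contrast used, put $(\beta,\hat m_s)=(\omega-1,m^c_s)$ or $(1-\omega^{-1},T_c)$.

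Fix $\gamma$ and let $\pi\to0$. The null denoiser tends to $z'$ pointwise. The null map tends to $z'$ in probability under each $\rho^c_s$, because $\mu_0\{T_\emptyset\ne z'\}=\pi$ and $\rho^c_s\,dx\ll\mu_0$. By dominated convergence, $M$ tends to

$$
M_\gamma=M^1_\gamma+\beta\int_0^\gamma\mathbb E_c\Big[\sigma(I_s)\big((\hat m_s(I_s)-z')\cdot\nabla\sigma(I_s)\big)^\top\Big]\frac{ds}{1-s}.
$$

The unguided matrix $M^1_\gamma$ is bounded uniformly in $\gamma$. As $s\to1$, both $I_s$ and $\hat m_s(I_s)$ tend to $x_1$ almost surely. Hence

$$
\frac{M_\gamma}{\log(1/(1-\gamma))}\longrightarrow\beta M_*,\qquad M_*=\mathbb E_c\Big[\sigma(x_1)\big((x_1-z')\cdot\nabla\sigma(x_1)\big)^\top\Big].
$$

Eigenvalues are continuous, so it suffices to choose the data so that $M_*$ has a positive eigenvalue.

*The case of nonconstant $\psi$.* Choose $z$ in the ball with $\nabla\psi(z)\ne0$. Take $\mu^c=\delta_z$ and $z'=z-\nabla\psi(z)$. Then $M_*$ has rank one and trace $\frac12|\nabla\psi(z)|^2>0$.

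*The case of constant $\psi$.* Choose $z'$ in the ball and a unit vector $e$ with $\partial_e\sigma(z')\ne0$. Let $\mu^c$ be uniform on $z_\pm=z'\pm\delta e$. Put $\sigma_\pm=\sigma(z_\pm)$ and $a_\pm=\pm\delta\,\partial_e\sigma(z_\pm)$, so that $M_*=\frac12\sum_\pm\sigma_\pm a_\pm^\top$.

Its nonzero eigenvalues are those of the $2\times2$ matrix $\frac12(a_i\cdot\sigma_j)$. Constancy of $\psi$ gives $a_\pm\cdot\sigma_\pm=0$, and therefore

$$
a_\pm\cdot\sigma_\mp=a_\pm\cdot(\sigma_\mp-\sigma_\pm)=-2\delta^2|\partial_e\sigma(z')|^2+o(\delta^2).
$$

For small $\delta$ this matrix has zero diagonal and negative off-diagonal entries. It has a positive eigenvalue. ∎

**Proof of Proposition 2.** Here $\bar z_c\equiv z$, and

$$
|\bar z_\emptyset(x)-z'|\le\frac{\pi\,\mathsf k(x,z)}{(1-\pi)\,\mathsf k(x,z')}\,|z-z'|.
$$

The guided field thus converges to $z_*-x$, uniformly on compact sets avoiding $z$ and $z'$, where $z_*=z+(\omega-1)(z-z')$.

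Fix a closed ball around $z_*$ that excludes both atoms. For small $\pi$ the field points inward on its boundary. For almost every $x$, the segment from $x$ to $z_*$ avoids both atoms. By Gronwall's inequality, the trajectory from such an $x$ enters the ball once $\pi$ is small, and it cannot leave. Dominated convergence completes the proof. ∎

### A.2 Classification of stable rules

With padding, $F_s$ and $S_s$ are their counterparts on $\mathbb R^p$ multiplied by the $\mathcal N(0,(1-s)^2I)$ density of $\xi$. We therefore compute on $\mathbb R^p$.

#### A.2.1 Stability is equivalent to a nonnegative source

Statement 3 implies statements 1 and 2 by (6) and (7).

Conversely, suppose $S$ is negative somewhere for some data pair. By continuity there is a nonzero $\phi\in C_c^1((0,\gamma)\times\mathbb R^p)$ supported where $S<0$. Then (7) gives $Q(\phi)>0$. The time-conditioned model with the single feature $\phi$ diverges.

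For a Beckmann map, take the single feature

$$
e(y,\xi)=\phi\big(1-|\xi|/\sqrt{d-p},\ y\big)\in C_c^1(\mathbb R^d).
$$

Along the interpolant, $\xi=(1-s)\xi_0$, and $\xi_0$ is independent of the other coordinates and of the weight. Put $\chi=|\xi_0|/\sqrt{d-p}$ and $\phi_\chi(s,y)=\phi(1-(1-s)\chi,y)$. Conditioning on $\xi_0$ gives $Q(e)=\mathbb E\,Q(\phi_\chi)$, with the form (7) on the right.

The function $\chi\mapsto Q(\phi_\chi)$ is continuous, and it vanishes for $\chi>1/(1-\gamma)$. Since $\chi\to1$ in probability as $d\to\infty$, we obtain $Q(e)\to Q(\phi)>0$. Thus statements 1, 2 and 3 are equivalent.

#### A.2.2 The source in terms of posterior moments

Put $h_s=s/(1-s)^2$, $u=\log L$ and $\beta=\omega-1$. The posterior of $x_1$ at $(s,y)$ is

$$
P^i(dz)\propto\exp\Big(h_s\,y\cdot z-\frac{s^2|z|^2}{2(1-s)^2}\Big)\mu^i(dz).
$$

Let $\mathsf C^i$ be its covariance and let $\Theta^i=\int(z-m^i)|z-m^i|^2P^i(dz)$. Differentiation gives

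$$
\nabla m^i=h_s\mathsf C^i,\qquad\partial_sm^i=\mathsf C^i(h_s'y-2r_sm^i)-r_s\Theta^i,\qquad\nabla u=h_sD.
$$

Subtracting the two continuity equations (1), written for $\log\rho^i$, gives $(\partial_s+b^c\cdot\nabla)u=-K$, where

$$
K=\frac{\nabla\cdot(\rho^\emptyset D)}{(1-s)\rho^\emptyset}=r_s\operatorname{tr}(\mathsf C^c-\mathsf C^\emptyset)+\frac{D\cdot(s\,m^\emptyset-y)}{(1-s)^3}.
$$

Since $h_s/(1-s)=r_s$, we also have

$$
(\partial_s+b\cdot\nabla)u=-K+\beta r_s|D|^2,\qquad\frac{\partial_s\rho^c+\nabla\cdot(\rho^cb)}{\rho^c}=\beta K+(\beta+\partial_u\beta)\,r_s|D|^2.
$$

The chain rule now yields

$$
\begin{aligned}
\frac{S}{\rho^c}={}&\partial_sw+b\cdot\nabla_yw+(\beta w-\partial_uw)K+r_s\big(\beta w+\partial_u(\beta w)\big)|D|^2\\
&+\sum_{i\in\{c,\emptyset\}}\nabla_{m^i}w\cdot\Big(\mathsf C^i\big(h_s'y-2r_sm^i+h_sb\big)-r_s\Theta^i\Big).
\end{aligned} \tag{14}
$$

Here the derivatives of $w$ are partial derivatives in its arguments.

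Suppose $w=f(s,L)/L$ and $\omega=L\partial_Lf/f$. Then $\beta w=\partial_uw$ and $\partial_uw+\partial_u^2w=L\,\partial_L^2f$. Equation (14) reduces to (9), so statement 4 implies statement 3.

#### A.2.3 A nonnegative source forces a convex tilt

**Lemma 7.** *Fix $s\in(0,1)$, $y\in\mathbb R^p$, $L>0$ and finitely supported probability measures $P^c,P^\emptyset$. There are data pairs whose likelihood ratios at $(s,y)$ converge to $L$, and whose posterior moments there, up to order three, converge to those of $P^c$ and $P^\emptyset$.*

*Proof.* Replacing $P^\emptyset$ by $(1-\varepsilon)P^\emptyset+\varepsilon P^c$ and letting $\varepsilon\to0$ at the end, we may assume $P^c\ll P^\emptyset$. Put $\ell(z)=\exp\big(-|y-sz|^2/(2(1-s)^2)\big)$ and

$$
\mu^c=t\,L\,\ell^{-1}P^c+a_c\delta_{z_0},\qquad\mu^\emptyset=t\,\ell^{-1}P^\emptyset+a_\emptyset\delta_{z_0}.
$$

For small $t>0$, positive constants $a_c,a_\emptyset$ make both measures probabilities. They form a data pair, because their supports are finite and nested. Now let $|z_0|\to\infty$ and use $\ell(z_0)|z_0|^3\to0$. ∎

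Assume statement 3. By Lemma 7 and continuity, the right side of (14) is nonnegative for every $s\in(0,\gamma)$, every $y$ and $L$, and all finitely supported $P^c,P^\emptyset$. We make four choices.

*The weight does not depend on the predictions.* Fix both means, and make one posterior a point mass. For a unit vector $e$ and $\varepsilon=R^{-2}$, let the other be

$$
P^i=\varepsilon\,\delta_{m^i+Re}+(1-\varepsilon)\,\delta_{m^i-\varepsilon Re/(1-\varepsilon)}.
$$

As $R\to\infty$, its covariance stays bounded and $\Theta^i=(R+o(1))e$. Hence $\nabla_{m^i}w\cdot e\le0$ for every $e$, which gives $\nabla_{m^i}w=0$.

*The strength is determined by the weight.* Take equal means. Let one posterior be a point mass and let the other have total variance $R^2$. Then $D=0$ and $K=\pm r_sR^2$, with either sign available. Letting $R\to\infty$ gives $\beta w=\partial_uw$.

*The weight depends only on time and $L$.* Take $P^c=P^\emptyset=\delta_m$. Then

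$$
\partial_sw+\frac{m-y}{1-s}\cdot\nabla_yw\ge0\qquad\text{for all }m.
$$

It follows that $\nabla_yw=0$ and $\partial_sw\ge0$.

*The tilt is convex.* Put $f=Lw$. We have shown that $\omega=L\partial_Lf/f$, so (9) applies. Taking two point masses with $|D|\to\infty$ gives $\partial_L^2f\ge0$.

These relations extend to $s=0$ and $s=\gamma$ by continuity. This proves statement 4 and completes the proof of Theorem 3. ∎

### A.3 Global existence and the output law

Let the data lie in the ball of radius $R$ within $\{x_d=0\}$. Put

$$
\Omega=\{x_d\ne0\},\qquad U_\delta=\{|x_d|<\delta\},\qquad v_\gamma=J_\gamma/\rho_0,\qquad\kappa_\gamma=F_\gamma/\rho_0.
$$

#### A.3.1 Estimates on the current

**Lemma 8.**

*(a) For $\gamma<1$, the functions $v_\gamma$ and $\kappa_\gamma$ are smooth and bounded on $\mathbb R^d$.*

*(b) On $\Omega$, $v_1$ and $\Sigma_1$ are smooth. As $\gamma\to1$, $v_\gamma\to v_1$ and $\kappa_\gamma\to0$ locally in $C^1(\Omega)$. The field $v_1$ is bounded outside each $U_\delta$.*

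*(c) For $\gamma\le1$, $|x_d|$ is nonincreasing along trajectories of $v_\gamma$.*

*(d) $\int_0^1\!\int|F_sb_s|<\infty$, and $\epsilon(\delta):=\int_0^1\!\int_{U_\delta}|F_sb_s|\to0$ as $\delta\to0$.*

*(e) $F_\gamma\,dx\to\mu^\omega$ weakly as $\gamma\to1$.*

*Proof.* We have $F_s\le\pi^{1-\omega}\rho^c_s$ and $|b_s|\le C(1+|x|)/(1-s)$. Spatial derivatives of $\log L_s$ and $m^i_s$ are posterior cumulants times powers of $h_s$. Each spatial derivative of $F_s$, $F_sb_s$ or $S_s$ is therefore bounded by $\rho^c_s$ times a polynomial in $|x|$ and $(1-s)^{-1}$.

For $|x|\ge2R$ and $|z|\le R$,

$$
\frac{|x-sz|}{1-s}\ge\frac{1-s/2}{1-s}\,|x|\ge(1+s/2)|x|.
$$

Hence $\rho^c_s\le C_\gamma\,\rho_0\,e^{-s|x|^2/2}$ for $s\le\gamma<1$. Since $\int_0^1(1+|x|)e^{-s|x|^2/2}ds$ is bounded, (a) follows.

For $s\ge\frac12$ and $|x_d|\ge\delta$,

$$
\exp\Big(-\frac{|x-sz|^2}{2(1-s)^2}\Big)\le\exp\Big(-\frac{\delta^2}{4(1-s)^2}\Big)e^{-|x-sz|^2}.
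$$

The first factor absorbs every power of $(1-s)^{-1}$. The second, times any polynomial, is at most $C\rho_0$. Together with the estimate for $s\le\frac12$, this gives (b).

The last component of $b_s$ is $-x_d/(1-s)$, which gives (c).

For (d), use $b_s=\omega b^c_s-(\omega-1)b^\emptyset_s$ and $\rho^c_s\le\pi^{-1}\rho^\emptyset_s$. By Jensen's inequality,

$$
\epsilon(\delta)\le C\sum_{i}\int_0^1\mathbb E_i\big[|x_1-x_0|\,\mathbf 1\{(1-s)|x_{0,d}|<\delta\}\big]\,ds.
$$

This is finite for $\delta=\infty$ and tends to zero as $\delta\to0$.

For (e), let $L=d\mu^c/d\mu^\emptyset$. Under the null law, $L_\gamma(I_\gamma)=\mathbb E_\emptyset[L(x_1)\mid I_\gamma]$. For a bounded continuous $\phi$,

$$
\mathbb E_\emptyset\big|\mathbb E_\emptyset[\phi(x_1)\mid I_\gamma]-\phi(x_1)\big|\le2\,\mathbb E_\emptyset|\phi(x_1)-\phi(I_\gamma)|\longrightarrow0.
$$

Approximating $L$ by such functions shows that $L_\gamma(I_\gamma)\to L(x_1)$ in probability. This remains true under the class law, which is dominated by a multiple of the null law. Bounded convergence in $\int\phi F_\gamma=\mathbb E_c[\phi(I_\gamma)L_\gamma(I_\gamma)^{\omega-1}]$ gives (e). ∎

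#### A.3.2 Occupation of the guided flow

For $\gamma<1$, let a particle follow $v_\gamma$ on $\mathbb R^d$ and be killed at rate $\kappa_\gamma$. For $\gamma=1$, let it follow $v_1$ on $\Omega$ up to its maximal time of existence, and set $\kappa_1=0$. Write $X_t$ for the flow and $\tau$ for the lifetime. The next lemma is a flux-tube computation of the kind used by Cao and Vanden-Eijnden (2022) and Lee et al. (2026).

**Lemma 9.** *Particles started from the measure $\Sigma_\gamma\,dx$ have total occupation density $\rho_0$. Particles started from $\mu_0$ have occupation density at most $\rho_0$, and those alive at time $t$ have density at most $e^{-t}\rho_0$.*

*Proof.* Backward trajectories exist for all time. For $\gamma<1$ this follows from Lemma 8(a). For $\gamma=1$, they stay outside a slab by (c), and the field is bounded there by (b).

Put $\Xi=\Sigma_\gamma/\rho_0\ge1$. By (5), $\nabla\cdot(\rho_0v_\gamma)=\rho_0(\Xi-\kappa_\gamma)$. Liouville's formula gives

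$$
\rho_0(X_{-t}x)\det DX_{-t}(x)=\rho_0(x)\exp\Big(-\int_0^t(\Xi-\kappa_\gamma)(X_{-r}x)\,dr\Big).
$$

Multiply by the survival probability $\exp\big(-\int_0^t\kappa_\gamma(X_{-r}x)\,dr\big)$. Particles started from $\mu_0$ then have density

$$
\rho_0(x)\exp\Big(-\int_0^t\Xi(X_{-r}x)\,dr\Big)\le e^{-t}\rho_0(x)
$$

at time $t$. Starting from $\Sigma_\gamma$ multiplies the left side by $\Xi(X_{-t}x)$. The resulting expression integrates over $t\ge0$ to $\rho_0(x)$, because $\Xi\ge1$. ∎

**Proof of Theorem 4.** Take $\gamma=1$. By Lemma 9, the lifetime and the length of a trajectory have integrals $\int\rho_0=1$ and $\int|J_1|<\infty$ against $\Sigma_1$. Since $\Sigma_1>0$, almost every trajectory has finite lifetime and finite length. It therefore has an endpoint $T^\omega(x)$.

Testing (5) with cutoffs tending to one gives $\int\Sigma_\gamma=\int F_\gamma$ for $\gamma<1$. Thus $\int\Sigma_1=Z<\infty$ by Lemma 8(e). For $\phi\in C_c^1(\mathbb R^d)$, we can now let $\gamma\to1$ in (5) to obtain

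$$
\int\nabla\phi\cdot J_1=\int\phi\,d\mu^\omega-\int\phi\,\Sigma_1.
$$

On the other hand, integrating along trajectories and applying Lemma 9 gives

$$
\int\big(\phi(T^\omega(x))-\phi(x)\big)\Sigma_1(x)\,dx=\int\nabla\phi\cdot v_1\,\rho_0=\int\nabla\phi\cdot J_1.
$$

Comparing the two identities proves (11). The support statement and (12) follow. ∎

### A.4 Convergence of training

Fix $\gamma<1$ and define

$$
P_t\phi(x)=\exp\Big(-\int_0^t\kappa_\gamma(X_rx)\,dr\Big)\phi(X_tx).
$$

Since $|P_t\phi|^2\le P_t|\phi|^2$, Lemma 9 gives $\|P_t\phi\|\le e^{-t/2}\|\phi\|$. Set

$$
T^\omega_\gamma(x)=\int_0^\infty P_t(\kappa_\gamma m^c_\gamma)(x)\,dt=\mathbb E\big[m^c_\gamma(X_\tau)\mid X_0=x\big].
$$

For $H\in C_c^\infty$, we have $\frac{d}{dt}P_tH=P_t(v_\gamma\cdot\nabla H-\kappa_\gamma H)$. Hence $T^\omega_\gamma-H=\int_0^\infty P_t\mathcal R(H)\,dt$, and

$$
\|T^\omega_\gamma-H\|\le2\|\mathcal R(H)\|. \tag{15}
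$$

By Lemma 8(a), $\mathcal R$ is continuous from $H^1(\mu_0)$ to $L^2(\mu_0)$. Thus (15) holds on all of $H^1(\mu_0)$.

**Proof of Theorem 5(a).** We use the averaging argument of Nemirovski et al. (2009). Fix $W_*$ with $|W_*|\le B$, and put $H=T_{W_*}$ and $e_j=T_{W_j}-H$. Apply (6) to each output coordinate. Since $F_0=\rho_0$ and $S\ge0$,

$$
\big\langle W_j-W_*,\ \mathbb E[G\mid W_j]\big\rangle\le-\tfrac12\|e_j\|^2+\|e_j\|\,\|\mathcal R(H)\|\le-\tfrac14\|e_j\|^2+\|\mathcal R(H)\|^2.
$$

Projection does not increase the distance to $W_*$, so

$$
\mathbb E|W_{j+1}-W_*|^2\le\mathbb E|W_j-W_*|^2-\tfrac\eta2\,\mathbb E\|e_j\|^2+2\eta\|\mathcal R(H)\|^2+\eta^2A^2.
$$

Sum over $j<n$ and use convexity and the choice of $\eta$. This gives

$$
\mathbb E\|\bar T_n-H\|^2\le\frac{4AB}{\sqrt n}+4\|\mathcal R(H)\|^2.
$$

Combining this with (15) proves (13). ∎

**Proof of Theorem 5(b).** Choose $\phi\in C_c^\infty$ close to $\kappa_\gamma m^c_\gamma$ in $L^2(\mu_0)$, and put $H=\int_0^tP_r\phi\,dr$. Since $v_\gamma$ is smooth and bounded, $H\in C_c^\infty$. Its residual is

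$$
\mathcal R(H)=P_t\phi-\phi+\kappa_\gamma m^c_\gamma,
$$

which is small for large $t$. Density of the features and continuity of $\mathcal R$ complete the proof. ∎

**Proof of Theorem 5(c).** Start the killed particle and the $v_1$-trajectory from the same $x\sim\mu_0$, and fix $\delta>0$. Let $t(x)$ be the first time at which the $v_1$-trajectory satisfies $|x_d|\le\delta/2$. For almost every $x$, this time precedes its arrival at the data.

By Lemma 8(b), as $\gamma\to1$ the particle is alive at time $t(x)$ with probability tending to one. Its position at that time converges to the position of the $v_1$-trajectory, which lies in $U_\delta$. Neither path can leave $U_\delta$ afterwards. By Lemma 9, each has expected length at most $\epsilon(\delta)$ inside $U_\delta$. Therefore

$$
\limsup_{\gamma\to1}\mathbb E\min\{1,|X_\tau-T^\omega(x)|\}\le2\epsilon(\delta).
$$

Letting $\delta\to0$ shows that $X_\tau\to T^\omega(x)$ in probability.

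By Lemma 9, the killing position has density at most $\kappa_\gamma\rho_0=F_\gamma$. Hence

$$
\mathbb E|m^c_\gamma(X_\tau)-X_\tau|\le\pi^{1-\omega}(1-\gamma)\,\mathbb E_c|x_1-x_0|\longrightarrow0.
$$

Thus $m^c_\gamma(X_\tau)\to T^\omega(x)$ in probability. Both are bounded by $R$, so the convergence holds in $L^2$. Taking the conditional expectation given $x$ proves (c). ∎

**Proof of Corollary 6.** For $f=e^sL^\omega$, equation (9) gives $S_s\ge F_s$. By (7), $Q(e)\le-\frac12\|e\|_*^2$, where $Q$ is summed over output coordinates and

$$
\|e\|_*^2=\|e(0,\cdot)\|^2+\int_0^\gamma\!\!\int|e|^2F_s+\int|e(\gamma,\cdot)|^2F_\gamma.
$$

The mean update at $H$, tested against $e$, is

$$
\mathcal U(H)[e]=\int_0^\gamma\!\!\int e\cdot\big((\partial_s+b_s\cdot\nabla)H\big)F_s-\int e(\gamma,\cdot)\cdot\big(H(\gamma,\cdot)-m^c_\gamma\big)F_\gamma.
$$

It satisfies $|\mathcal U(H)[e]|\le\varrho(H)\|e\|_*$ and $\mathcal U(H+e)[e]=\mathcal U(H)[e]+Q(e)$.

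On $[0,\gamma]$ the CFG velocity is smooth and globally Lipschitz in $x$. Thus $T^*$ is bounded and $C^1$, with derivatives of at most linear growth. It is constant along the flow and equals $m^c_\gamma$ at time $\gamma$, so $\varrho(T^*)=0$.

Taking $e=T^*-H$ gives $\|T^*-H\|_*\le2\varrho(H)$, the analogue of (15). The proof of Theorem 5(a) now applies with $\|\cdot\|_*$ and $\varrho$. ∎
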